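\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W_2}

\begin{document}
\begin{center}
{\bf\Large Optimal Iteration Complexity of\\[3pt] Regime-Switching Langevin Monte Carlo Algorithms}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Regime-switching Langevin Monte Carlo (RS-LMC) is the unadjusted Langevin algorithm with a stepsize driven by a finite Markov chain. For an $m$-strongly convex and $M$-smooth potential on $\R^d$, Wang, Wang and Zhu showed that it reaches 2-Wasserstein error $\epsilon$ in $\tilde{\mathcal O}(d/\epsilon^2)$ iterations. We determine its optimal iteration complexity up to universal constants. Put $\kappa=M/m$ and $\delta=\epsilon\sqrt{m/d}$, and let $\theta\in[0,1]$ bound the relative variation of the Hessian, where $\theta=1$ imposes no restriction. An explicit cyclic regime chain needs $\mathcal O(\kappa\log(1/\delta)+(1+\theta\kappa)/\delta)$ iterations, and no random sequence of stepsizes at most $2/M$ does better. At high accuracy, this saves a factor $\log(1/\delta)$ over every constant stepsize for general targets, and a factor $\sqrt\kappa\log(1/\delta)$ for nearly Gaussian targets. Over a wide range of accuracies, the lower bound also holds for arbitrarily long steps. Finally, we show that the kinetic variants need $\Omega(1/\delta)$ iterations under any switching of stepsize and friction. This disproves the $\tilde{\mathcal O}(d^{1/4}/\sqrt\epsilon)$ complexity stated for frictional switching, for which we prove a corrected bound.
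\end{abstract}

\section{Introduction}

Many tasks in Bayesian learning require samples from a density
\[
\pi(x)\propto e^{-f(x)},\qquad x\in\R^d .
\]
A standard approach is to discretize the \emph{overdamped Langevin} diffusion
\begin{equation}\label{eq:sde}
dX(t)=-\nabla f(X(t))\,dt+\sqrt2\,dB_t,
\end{equation}
which leaves $\pi$ invariant. The Euler scheme with stepsizes $h_k>0$ is the \emph{Langevin Monte Carlo} (LMC) algorithm
\begin{equation}\label{eq:lmc}
x_{k+1}=x_k-h_k\nabla f(x_k)+\sqrt{2h_k}\,\xi_k,
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors. We take $f$ to be $m$-strongly convex and $M$-smooth, and we count the iterations needed for a 2-Wasserstein error $\epsilon$ in terms of
\[
\kappa:=M/m,\qquad \delta:=\epsilon\sqrt{m/d}.
\]

Wang, Wang and Zhu \cite{WWZ} introduced \emph{regime-switching Langevin Monte Carlo} (RS-LMC), in which $h_k$ follows a finite Markov chain. Building on \cite{DK19}, they bounded its bias by the square root of the stepsize and obtained a complexity $\tilde{\mathcal O}(d/\epsilon^2)$ \cite[Proposition~5, Theorem~6, Corollary~7]{WWZ}. They also proposed two kinetic variants. For RS-KLMC, which switches the stepsize, they stated the complexity $\tilde{\mathcal O}(\sqrt d/\epsilon)$. For FRS-KLMC, which switches the friction, they stated $\tilde{\mathcal O}(d^{1/4}/\sqrt\epsilon)$.

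The theory of LMC has advanced since then. Pedrotti and Whalley \cite{PW} proved that a constant stepsize $h\le1/M$ has bias at most $6Mh\sqrt{d/m}$. Their complexity $\mathcal O(\kappa\delta^{-1}\log(1/\delta))$ is the best earlier bound we know for \eqref{eq:lmc} under these assumptions. Gaussian examples show that a constant stepsize needs order $\kappa$ iterations and also order $1/\delta$ iterations \cite{Wib,PW}, but they do not force the product; see \cite{PBM} for a detailed Gaussian analysis. Decreasing stepsizes are studied in \cite{DM19,DK19,DK26}, and are known to remove a logarithm from the older bounds of order $\delta^{-2}$.

These results leave open how much can be gained by switching. In optimization the gain is polynomial: random stepsizes accelerate gradient descent on quadratics \cite{Kal}, and the silver schedule, which contains steps much longer than $2/M$, achieves a complexity sublinear in $\kappa$ on all smooth strongly convex functions \cite{AP}. We answer the corresponding question for LMC. The answer involves a parameter $\theta\in[0,1]$ that measures the variation of $\nabla^2f$ (Assumption~\ref{as:f}). Gaussian targets have $\theta=0$, and every target in \cite{WWZ,PW} is covered by $\theta=1$. We prove the following results.

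\begin{itemize}
\item For every regime chain, the bias of RS-LMC is of first order in the stepsize (Theorem~\ref{thm:general}). For an explicit cyclic chain, which does not depend on $\theta$, the complexity is
\begin{equation}\label{eq:main}
\mathcal O\left(\kappa\log\frac1\delta+\frac{1+\theta\kappa}{\delta}\right)
\end{equation}
(Theorem~\ref{thm:cyclic}, Corollary~\ref{cor:cyclic}). The proof starts from the idea of \cite{PW}, which is to split the local error into a telescoping part and a martingale part. We construct such a splitting on an arbitrary time grid. We then separate the error that small final steps can remove from the error that persists.

\item The bound \eqref{eq:main} is optimal among all random sequences of stepsizes at most $2/M$. For $1/d\le\delta\le c\theta/\log\kappa$, it is optimal with no restriction on the stepsizes. At high accuracy, a constant stepsize needs $\Omega((\sqrt\kappa+\theta\kappa)\delta^{-1}\log(1/\delta))$ iterations, so the benefit of switching is strict (Theorem~\ref{thm:lower}). Our hard targets pass the discretization error from stiff coordinates to soft ones. A coupling of this kind was used in \cite[Theorem~5.2]{CCLZ} for the Heun scheme with a constant stepsize. Handling all schedules requires different constructions.

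\item RS-KLMC and FRS-KLMC need $\Omega(1/\delta)$ iterations on a Gaussian target, whatever the regimes (Theorem~\ref{thm:gauss}). Hence Proposition~16, Theorem~17 and Corollary~18 of \cite{WWZ} are false as stated. We prove a replacement of first order (Theorem~\ref{thm:frs}).
\end{itemize}

Our optimality statements concern the algorithms of \cite{WWZ}. Other integrators \cite{CCLZ}, and general query algorithms \cite{OAI}, have a better dependence on $d$.

Section~\ref{sec:lmc} treats RS-LMC, Section~\ref{sec:klmc} treats the kinetic algorithms, and Section~\ref{sec:conc} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Notations.}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We write $\|x\|_A^2=x^\top Ax$, and $\|Y\|_2=(\E\|Y\|^2)^{1/2}$ for a random vector $Y$.
\item $\W(\mu,\nu)$ is the infimum of $\|Y-Y'\|_2$ over couplings $Y\sim\mu$, $Y'\sim\nu$. The law of $x_k$ is $\nu_k$, and $\pi(g)=\int g\,d\pi$.
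\item $c$ and $C$ denote positive universal constants that may change between occurrences.
\end{itemize}

\section{Regime-Switching Langevin Monte Carlo Algorithms}\label{sec:lmc}

\subsection{General Regime Chains}

Let $\mathbf Q=(q_{ij})$ be a generator matrix on $N$ regimes with values $\bar\beta_1,\dots,\bar\beta_N>0$, which need not be distinct. Put $\Lambda=\operatorname{diag}(\bar\beta_i)$, and let $\beta_{\min},\beta_{\max}$ be the extreme values. Given $\eta>0$, let $(i_k)$ be the Markov chain with transition matrix $\mathbf P=I+\eta\mathbf Q$, and put $\beta_k=\bar\beta_{i_k}$. RS-LMC is the recursion \eqref{eq:lmc} with $h_k=\eta\beta_k$. Throughout the paper, the regimes, the initial state and the Gaussian noise are mutually independent.

\subsubsection{Assumptions}

\begin{assumption}[The Class $\mathcal C_\theta$]\label{as:f}
The potential $f$ is twice continuously differentiable, and there is a symmetric matrix $A\preceq MI_d$ such that, for all $x$,
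\[
\nabla^2f(x)\succeq mI_d\qquad\text{and}\qquad(1-\theta)A\preceq\nabla^2f(x)\preceq A .
\]
\end{assumption}

\begin{assumption}[The Regime Chain]\label{as:Q}
$\mathbf Q$ is irreducible, with invariant distribution $\psi$, and $\eta|q_{ii}|\le1$ for all $i$.
\end{assumption}

The choice $A=MI_d$ shows that $\mathcal C_1$ contains every $m$-strongly convex and $M$-smooth $C^2$ potential. So for $\theta=1$ these are the assumptions of \cite{WWZ}. The class $\mathcal C_0$ consists of quadratics, such as those of Bayesian linear regression. The algorithms below use neither $A$ nor $\theta$.

\subsubsection{Convergence Analysis}

We first fix the stepsizes $h_0,\dots,h_{K-1}$. For $a\ge0$ and $-1\le k\le K-1$, define
\[
w_k(a):=\prod_{j=k+1}^{K-1}(1-ah_j),\qquad S(a):=\sum_{k=0}^{K-1}h_k^3\,w_k(a).
\]

\begin{proposition}[Error Bound Along a Regime Path]\label{prop:path}
Let $f\in\mathcal C_\theta$, let $a_1,\dots,a_d$ be the eigenvalues of $A$, and let $h_k\in(0,1/M]$ be deterministic. Then $\W(\nu_K,\pi)\le w_{-1}(m)\W(\nu_0,\pi)+R$, where $R$ satisfies both
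\begin{align}
R^2&\le5M^2d\,S(m),\label{eq:R1}\\
R^2&\le10\sum_{i=1}^da_i^2S(a_i)+80\,\theta^2M^2d\,S(m/2).\label{eq:R2}
\end{align}
\end{proposition}

In the first term of \eqref{eq:R2}, an error made in a direction of curvature $a_i$ is forgotten at rate $a_i$. Only the term containing $\theta$ combines the largest curvature with the slowest rate.

Next we average over the regimes. By the Perron--Frobenius theorem, there are $\alpha$ and a vector $v>0$ with $(\mathbf Q-2m\Lambda)v=-\alpha v$. Multiplying by $\psi^\top$ shows that $\alpha\ge2m\beta_{\min}$. Put $C_v=\max_iv_i/\min_iv_i$.

\begin{theorem}[First-Order Error Bound for RS-LMC]\label{thm:general}
Let Assumptions~\ref{as:f} and \ref{as:Q} hold, and let $\eta\beta_{\max}\le1/M$. For any initial regime,
\[
\W(\nu_K,\pi)\le\sqrt{C_v}\,e^{-\alpha\eta K/2}\,\W(\nu_0,\pi)+\sqrt5\,M\beta_*\eta\sqrt{d/m}
\]
with $\beta_*=\beta_{\max}$. If $i_0\sim\psi$, the bound holds with
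\[
\beta_*^2=m\,\psi^\top\Lambda^3(m\mathbf P\Lambda-\mathbf Q)^{-1}\mathbf 1,
\]
which is a weighted average of $\bar\beta_1^2,\dots,\bar\beta_N^2$.
\end{theorem}

This bias term is at most $(\beta_{\min}/\beta_{\max})\sqrt{m\eta\beta_{\max}}$ times that of \cite[Proposition~5]{WWZ}. That proposition also allows $1/M<\eta\beta_{\max}\le2/(m+M)$. In that range, however, its bias term exceeds $\sqrt{d/m}$, an accuracy already achieved by the point mass at the minimizer of $f$.

\subsection{A Cyclic Regime Chain}

Let $j_0=\lceil12\kappa\rceil$, $n\ge2j_0$ and $\eta=1/M$. Take $2n$ regimes, labelled $j=-n,\dots,n-1$, with
\begin{equation}\label{eq:cyc}
\bar\beta_j=\begin{cases}1,&j<j_0,\\[2pt] \dfrac{12\kappa}{j}\left(1-\dfrac jn\right)^2,&j\ge j_0.\end{cases}
\end{equation}
Each regime jumps to its cyclic successor at rate $1/\eta$. Then $\mathbf P$ is the cyclic shift, and Assumption~\ref{as:Q} holds. We start in regime $-n$ and run one cycle. The decay $1/j$ is classical \cite{DM19,DK19}, and the quadratic vanishing at the end of the cycle is shared by the cosine schedule of \cite{ZLZ}.

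\begin{theorem}[Non-Asymptotic Error Bound for Cyclic RS-LMC]\label{thm:cyclic}
For every $\theta\in[0,1]$ and $f\in\mathcal C_\theta$, RS-LMC with the regimes \eqref{eq:cyc} satisfies, at $K=2n$,
\[
\W(\nu_K,\pi)\le e^{-K/(2\kappa)}\,\W(\nu_0,\pi)+C\,\frac{1+\theta\kappa}{K}\sqrt{\frac dm}.
\]
\end{theorem}

Making each term at most $\epsilon/2$ gives the iteration complexity.

\begin{corollary}[Iteration Complexity for Cyclic RS-LMC]\label{cor:cyclic}
For every $\epsilon>0$, we have $\W(\nu_K,\pi)\le\epsilon$ with a cycle of length
\[
K=\mathcal O\left(\kappa\log\Big(e+\frac{\W(\nu_0,\pi)}{\epsilon}\Big)+\frac{1+\theta\kappa}{\epsilon}\sqrt{\frac dm}\right).
\]
If $\W(\nu_0,\pi)\le2\sqrt{d/m}$ and $\delta\le1/2$, this is \eqref{eq:main}.
\end{corollary}

\subsection{Lower Bounds}

We call a random vector $(h_0,\dots,h_{K-1})$ of stepsizes \emph{$(\theta,\delta)$-accurate} if \eqref{eq:lmc} gives $\W(\nu_K,\pi)\le\delta\sqrt{d/m}$ for all $f\in\mathcal C_\theta$ and all $\nu_0$ with $\W(\nu_0,\pi)\le2\sqrt{d/m}$. Its law may depend on $m,M,d,\theta,\delta$ in any way, and it need not be Markov.

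\begin{theorem}[Optimality of Cyclic RS-LMC]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $d\ge2$, $\kappa\ge4$, $\theta\in[0,1]$ and $0<\delta\le c$, and let $(h_0,\dots,h_{K-1})$ be $(\theta,\delta)$-accurate.
\begin{enumerate}[(i)]
\item If all $h_k\le2/M$, then
\begin{equation}\label{eq:lower}
K\ge c\left(\kappa\log\frac1\delta+\frac{1+\theta\kappa}\delta\right).
\end{equation}
\item If $1/d\le\delta\le c\theta/\log\kappa$, then \eqref{eq:lower} holds with no upper bound on the $h_k$.
\item If all $h_k$ equal one deterministic $h$ and $\delta\le c/\sqrt\kappa$, then
$K\ge c\,(\sqrt\kappa+\theta\kappa)\,\delta^{-1}\log(1/\delta)$.
\end{enumerate}
\end{theorem}

Part (i) covers every stepsize allowed in \cite[Theorem~6]{WWZ}. Part (ii) applies in all sufficiently high dimensions when $\kappa$, $\theta>0$ and $\sqrt m\,\epsilon$ are fixed. Together with Corollary~\ref{cor:cyclic}, the theorem identifies the role of each parameter.

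\begin{enumerate}
\item \textbf{Dependence on $d$ and $\epsilon$:} On the full class $\mathcal C_1$, the optimal complexity is $\Theta(\kappa\sqrt{d/m}/\epsilon)$, with no logarithmic factor.
\item \textbf{Dependence on $f$:} The condition number multiplies $\sqrt d/\epsilon$ only through $\theta\kappa$. For $\theta\le1/\kappa$, it enters only through the additive term $\kappa\log(1/\delta)$.
\item \textbf{Dependence on the regimes:} As $\delta\to0$, switching beats the best constant stepsize by a factor of order at least $\frac{\sqrt\kappa+\theta\kappa}{1+\theta\kappa}\log(1/\delta)$. In the range of (ii), long steps bring no further gain, in contrast with gradient descent.
\end{enumerate}

\section{Regime-Switching Kinetic Langevin Monte Carlo Algorithms}\label{sec:klmc}

For a friction $\gamma>0$, put $\varphi_0(t)=e^{-\gamma t}$, $\varphi_1(t)=\int_0^t\varphi_0$ and $\varphi_2(t)=\int_0^t\varphi_1$. The kinetic step of \cite{DRD} with stepsize $h_k$ and friction $\gamma=\gamma_k$ is
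\begin{equation}\label{eq:klmc}
\begin{aligned}
x_{k+1}&=x_k+\varphi_1(h_k)v_k-\varphi_2(h_k)\nabla f(x_k)+\zeta_k^x,\\
v_{k+1}&=\varphi_0(h_k)v_k-\varphi_1(h_k)\nabla f(x_k)+\zeta_k^v.
\end{aligned}
\end{equation}
Given $(h_k,\gamma_k)$, the $d$ coordinate pairs of $(\zeta_k^x,\zeta_k^v)$ are independent centered Gaussians with covariance $2\gamma\int_0^{h_k}(\varphi_1,\varphi_0)^\top(\varphi_1,\varphi_0)\,dt$. RS-KLMC is the case $h_k=\eta\beta_k$ with constant friction. FRS-KLMC is the case $h_k=\eta$ with a Markov chain $(\gamma_k)$. As in \cite{WWZ}, we take $v_0\sim\mathcal N(0,I_d)$ independent of $x_0$.

\subsection{Lower Bound}

\begin{theorem}[Gaussian Lower Bound for All Regimes]\label{thm:gauss}
Let $f(x)=\lambda\|x\|^2/2$ and $\nu_0=\mathcal N(0,2I_d/\lambda)$. For any random sequence of positive stepsizes and frictions, both \eqref{eq:lmc} and \eqref{eq:klmc} satisfy
\[
\W(\nu_K,\pi)\ge\frac{\sqrt{d/\lambda}}{2K+3}.
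\]
\end{theorem}

Theorem~17 of \cite{WWZ} bounds the error of FRS-KLMC by $\mathcal O(\eta^2)$ plus a term that decays exponentially in $\eta K$. With $\eta$ a large multiple of $K^{-1}\log K$, it would give an error $\mathcal O(K^{-2}\log^2K)$, which contradicts Theorem~\ref{thm:gauss} with $\lambda=m$. The final recursion in the proof there retains the local position error, of order $\eta^3$, but omits the local velocity error, of order $\eta^2$.

\subsection{Convergence Analysis}

The following bound holds under the hypotheses of \cite[Theorem~17]{WWZ}. Its proof adapts the coupling of \cite{DRD} by letting the change of variables depend on the future frictions.

\begin{theorem}[Corrected Error Bound for FRS-KLMC]\label{thm:frs}
Let $f\in\mathcal C_1$, $\sqrt{m+M}\le\gamma_k\le\gamma_{\max}$ and $h_k=\eta\le m/(4\gamma_{\max}M)$. Then
\[
\W(\nu_K,\pi)\le\sqrt2\,e^{-m\eta K/(2\gamma_{\max})}\,\W(\nu_0,\pi)+4\kappa\eta\sqrt d .
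\]
\end{theorem}

For fixed $m$, $M$ and friction regimes, the complexity of FRS-KLMC is therefore of order $\sqrt d/\epsilon$, up to a logarithm.

\section{Conclusion}\label{sec:conc}

We showed that the optimal iteration complexity of RS-LMC is $\Theta(\kappa\log(1/\delta)+(1+\theta\kappa)/\delta)$. A cyclic regime chain attains it, and a constant stepsize does not. For the kinetic algorithms, no switching improves on the order $\sqrt d/\epsilon$. We have not determined their optimal dependence on $\kappa$, nor the effect of long steps outside the range of Theorem~\ref{thm:lower}(ii). Regimes that depend on the iterates are not covered by our lower bounds.

\appendix
\section{Technical Proofs}\label{sec:proofs}

Since $w_k(a)-w_{k-1}(a)=ah_kw_k(a)$, we have
\begin{equation}\label{eq:tel}
a\sum_{k=0}^{l}h_kw_k(a)=w_l(a)-w_{-1}(a),\qquad w_{K-1}(a)=1 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:path}}

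Let $X$ be the stationary solution of \eqref{eq:sde}. Put $t_k=\sum_{j<k}h_j$, and let $\mathcal F_k$ be generated by $X(0)$ and $(B_t)_{t\le t_k}$. The diffusion is reversible, so its generator $\mathcal L$ is self-adjoint and nonpositive on $L^2(\pi)$ \cite{BGL}. For a Lipschitz function $G\in C^1(\R^d)$, let $\sigma$ be its spectral measure with respect to $-\mathcal L$. Then
\begin{equation}\label{eq:spec}
\int d\sigma=\pi(G^2),\quad \E\big(G(X(t))-G(X(0))\big)^2=2\int(1-e^{-\lambda t})\,d\sigma,\quad\int\lambda\,d\sigma=\pi(\|\nabla G\|^2).
\end{equation}
The third identity follows from the second on dividing by $2t$ and letting $t\downarrow0$. The next lemma extends the decomposition in \cite[Section~2.1]{PW} to unequal steps.

\begin{lemma}\label{lem:corr}
Let $D_k=\int_{t_k}^{t_{k+1}}\big(G(X(t))-G(X(t_k))\big)dt$. There are $\mathcal F_k$-measurable $U_k\in L^2$, with $U_K=0$, such that $N_k:=D_k-U_{k+1}+U_k$ satisfies $\E[N_k|\mathcal F_k]=0$. Moreover, for every $a\in[0,M]$, with $w_k=w_k(a)$ and $S=S(a)$,
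\[
\sum_kw_kh_k\E U_k^2\le\pi(G^2)\,S,\qquad w_{-1}\E U_0^2+\sum_kw_k\E N_k^2\le4\pi(\|\nabla G\|^2)\,S .
\]
\end{lemma}

\begin{proof}
For $\lambda\ge0$, define the bounded nonnegative functions
\[
\varepsilon_k(\lambda)=\int_0^{h_k}(1-e^{-\lambda s})\,ds,\qquad\mu_K=0,\qquad\mu_k=\varepsilon_k+e^{-\lambda h_k}\mu_{k+1},
\]
and put $U_k=(\mu_k(-\mathcal L)G)(X(t_k))$. By the Markov property, both $D_k$ and $U_{k+1}-U_k$ have conditional mean $-(\varepsilon_k(-\mathcal L)G)(X(t_k))$. Hence $\E[N_k|\mathcal F_k]=0$.

Let $y=\lambda h_k$. From $e^{-y}\le1/(1+y)$ we get $\varepsilon_k\le h_ky/(1+y)$, and then $\mu_k\le(yh_k+\mu_{k+1})/(1+y)$. Jensen's inequality gives
\[
\lambda h_k\mu_k^2\le\lambda h_k^3+\mu_{k+1}^2-\mu_k^2 .
\]
Since $0\le w_{k-1}\le w_k$, we have $\sum_kw_k(\mu_{k+1}^2-\mu_k^2)\le-w_{-1}\mu_0^2$. Therefore $\sum_kw_kh_k\mu_k^2\le S$ for $\lambda>0$. This also holds at $\lambda=0$, where all $\mu_k$ vanish. Integration against $\sigma$ proves the first bound.

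Next, $\varepsilon_k\le\lambda h_k^2/2$ gives
\[
(1-e^{-2y})\mu_{k+1}^2=\mu_{k+1}^2-(\mu_k-\varepsilon_k)^2\le\mu_{k+1}^2-\mu_k^2+\lambda h_k^2\mu_k .
\]
The $\sigma$-integral of the left side is $\E\operatorname{Var}(U_{k+1}|\mathcal F_k)$, and $\sum_kw_kh_k^2\mu_k\le S$ by Cauchy--Schwarz. Thus
\[
w_{-1}\E U_0^2+\sum_kw_k\E\operatorname{Var}(U_{k+1}|\mathcal F_k)\le\pi(\|\nabla G\|^2)\,S .
\]
By \eqref{eq:spec} and Cauchy--Schwarz, $\E D_k^2\le h_k^3\pi(\|\nabla G\|^2)$. The second bound now follows from $\E N_k^2\le2\E D_k^2+2\E\operatorname{Var}(U_{k+1}|\mathcal F_k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
The map $x\mapsto x-h_k\nabla f(x)$ is $(1-mh_k)$-Lipschitz. It therefore suffices to take $x_0=X(0)$, drive \eqref{eq:lmc} by the increments of $B$, and bound $R:=\|e_K\|_2$, where $e_k=x_k-X(t_k)$. We use coordinates in which $A=\operatorname{diag}(a_i)$.

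\paragraph{Step 1: An Energy Inequality.}
Apply Lemma~\ref{lem:corr} to each $G=\partial_if$, and let $D_k,U_k,N_k$ now denote the resulting vectors. Integration by parts gives $\pi((\partial_if)^2)=\pi(\partial_{ii}f)\le a_i\le M$. Also $\|\nabla\partial_if\|\le M$. Hence
\begin{equation}\label{eq:budget}
w_{-1}(a)\E\|U_0\|^2+\sum_kw_k(a)\left(Mh_k\E\|U_k\|^2+\E\|N_k\|^2\right)\le5M^2d\,S(a).
\end{equation}
For a symmetric matrix $0\preceq T\preceq I$, convexity in an eigenbasis gives
\begin{equation}\label{eq:cvx}
\|(I-T)u+Tu'\|^2\le\|u\|^2-\|u\|_T^2+\|u'\|_T^2 .
\end{equation}
Suppose that $y_0=0$ and $y_{k+1}=(I-h_kJ_k)y_k+D_k$, where $0\preceq J_k\preceq MI$ is $\mathcal F_k$-measurable. Then $\tilde y_k=y_k-U_k$ satisfies $\tilde y_0=-U_0$, $\tilde y_K=y_K$ and
$\tilde y_{k+1}=(I-h_kJ_k)\tilde y_k-h_kJ_kU_k+N_k$. Since $N_k$ is conditionally centered, \eqref{eq:cvx} yields
\begin{equation}\label{eq:energy}
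\E\|\tilde y_{k+1}\|^2\le\E\|\tilde y_k\|^2-h_k\E\|\tilde y_k\|_{J_k}^2+h_k\E\|U_k\|_{J_k}^2+\E\|N_k\|^2 .
\end{equation}
The error $e_k$ obeys this recursion with $J_k=H_k:=\int_0^1\nabla^2f(X(t_k)+se_k)\,ds\succeq mI$. Multiplying \eqref{eq:energy} by $w_k(m)$, summing, and using \eqref{eq:budget} proves \eqref{eq:R1}. For $\theta>1/2$, \eqref{eq:R1} implies \eqref{eq:R2}. From now on, let $\theta\le1/2$.

\paragraph{Step 2: The Linear Part of the Error.}
Let $\ell_k$ solve the same recursion with $J_k=A$. Since $A$ is diagonal, \eqref{eq:energy} holds in each coordinate separately. With the weights $w_k(a_i)$, Lemma~\ref{lem:corr} gives
\[
\E\ell_{K,i}^2\le\left(a_i^2+4\pi(\|\nabla\partial_if\|^2)\right)S(a_i).
\]
The matrix $\Delta=A-\nabla^2f$ satisfies $0\preceq\Delta\preceq\theta MI$. Thus $\|\nabla\partial_if\|^2=a_i^2-2a_i\Delta_{ii}+(\Delta^2)_{ii}\le a_i^2+\theta^2M^2$, and
\begin{equation}\label{eq:ell}
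\E\|\ell_K\|^2\le5\sum_ia_i^2S(a_i)+4\theta^2M^2d\,S(m/2).
\end{equation}
Now use $\|\tilde\ell_k\|_A^2\ge\frac m2\|\tilde\ell_k\|^2+\frac12\|\tilde\ell_k\|_A^2$ in \eqref{eq:energy}, and sum with the weights $w_k(m/2)$. By \eqref{eq:budget}, we get $\sum_kw_k(m/2)h_k\E\|\tilde\ell_k\|_A^2\le10M^2d\,S(m/2)$. The same sum with $U_k$ in place of $\tilde\ell_k$ is at most $M^2d\,S(m/2)$. Since $(\sqrt{10}+1)^2\le18$,
\begin{equation}\label{eq:diss}
\sum_kw_k(m/2)\,h_k\E\|\ell_k\|_A^2\le18M^2d\,S(m/2).
\end{equation}

\paragraph{Step 3: The Remainder.}
The difference $r_k=e_k-\ell_k$ satisfies $r_0=0$ and $r_{k+1}=(I-h_kH_k)r_k+h_k(A-H_k)\ell_k$. The spectrum of $A^{-1/2}H_kA^{-1/2}$ lies in $[1-\theta,1]$, so
\[
(A-H_k)H_k^{-1}(A-H_k)\preceq\frac{\theta^2}{1-\theta}A\preceq2\theta^2A .
\]
Taking $T=h_kH_k$ and $u'=H_k^{-1}(A-H_k)\ell_k$ in \eqref{eq:cvx}, we obtain
\[
\|r_{k+1}\|^2\le(1-mh_k)\|r_k\|^2+2\theta^2h_k\|\ell_k\|_A^2 .
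\]
By \eqref{eq:diss}, $\E\|r_K\|^2\le36\theta^2M^2d\,S(m/2)$. Together with \eqref{eq:ell} and $\|e_K\|^2\le2\|\ell_K\|^2+2\|r_K\|^2$, this proves \eqref{eq:R2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Condition on the regimes and apply \eqref{eq:R1}. Convexity of $\W^2(\cdot,\pi)$ and Minkowski's inequality give
\[
\W(\nu_K,\pi)\le\left(\E e^{-2m\eta\sum_{k<K}\beta_k}\right)^{1/2}\W(\nu_0,\pi)+\left(5M^2d\,\E S(m)\right)^{1/2}.
\]
We have $(\mathbf Pv)_i=(1+2m\eta\bar\beta_i-\eta\alpha)v_i\le e^{2m\eta\bar\beta_i-\eta\alpha}v_i$. So $\exp(k\eta\alpha-2m\eta\sum_{j<k}\beta_j)\,v_{i_k}$ is a supermartingale, and the first expectation is at most $C_ve^{-\alpha\eta K}$. By \eqref{eq:tel}, $S(m)\le\eta^2\beta_{\max}^2/m$. This proves the first claim.

Now let $i_0\sim\psi$. The matrix $\mathbf T=\mathbf P(I-m\eta\Lambda)$ is nonnegative with row sums below one, and $I-\mathbf T=\eta(m\mathbf P\Lambda-\mathbf Q)$. By stationarity,
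\[
\E S(m)=\eta^3\sum_{j<K}\psi^\top\Lambda^3\mathbf T^j\mathbf 1\le\eta^2\psi^\top\Lambda^3u,\qquad u:=(m\mathbf P\Lambda-\mathbf Q)^{-1}\mathbf 1\ge0 .
\]
The weights $m\psi_i\bar\beta_iu_i$ sum to one, because $\psi^\top(m\mathbf P\Lambda-\mathbf Q)=m\psi^\top\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cyclic}}

\begin{proof}
All stepsizes are at most $1/M$, and the first $n$ equal $1/M$. So the coefficient of $\W(\nu_0,\pi)$ in Proposition~\ref{prop:path} is at most $e^{-n/\kappa}$. By \eqref{eq:R2}, it remains to show that
\begin{equation}\label{eq:Sa}
S(a)\le\frac{C}{a^2mn^2}\qquad\text{for } m/2\le a\le M .
\end{equation}
Index the steps by their regime $j$, and put $s_j=\sum_{i\ge j}h_i$. For $j\ge j_0$ and $y=j/n$, comparison with the integral of a decreasing function gives
\[
ms_j\ge12\int_y^1\frac{(1-t)^2}t\,dt\ge\max\left\{12\log(1/y)-18,\ 4(1-y)^3\right\}.
\]
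Using $a\ge m/4+a/2$ and $e^{-t}\le2/t^2$, we obtain
\begin{equation}\label{eq:sj}
e^{-as_j}\le e^{9/2}y^3e^{-2(a/m)(1-y)^3}\le\frac{Cm^2y^3}{a^2(1-y)^6}.
\end{equation}
We have $h_j=12(1-y)^2/(mny)$, and the weight of step $j$ in $S(a)$ is at most $e^{-a(s_j-h_j)}\le e^{1-as_j}$. Each of the at most $n$ steps with $j\ge j_0$ therefore contributes at most $C/(a^2mn^3)$.

By \eqref{eq:tel}, the steps with $j<j_0$ contribute at most $M^{-2}a^{-1}e^{-as_{j_0}}$ in total. Since $j_0/n\le\min\{1/2,13\kappa/n\}$, \eqref{eq:sj} bounds this by $C/(a^3n^2)\le2C/(a^2mn^2)$. This proves \eqref{eq:Sa}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof uses Theorem~\ref{thm:gauss}, which is proved independently in Section~\ref{sec:gauss}. Rescaling space and stepsizes leaves $\kappa,\theta,\delta$ unchanged, so we take $m=1/2$ and $M=\kappa/2$. Put $n=\lfloor d/2\rfloor$. If $d$ is odd, the targets below are multiplied by a standard Gaussian in the last coordinate, which is then projected out.

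Both constructions have the form $f(x,y)=V(x,\sqrt Ly)$, where $x$ is soft and $y$ is stiff. The choice $A=(1+\theta/2)\operatorname{diag}(I,LI)$ shows that
\begin{equation}\label{eq:member}
f\in\mathcal C_\theta\qquad\text{whenever }1\le L\le\kappa/4\text{ and }\|\nabla^2V-I\|\le\theta/2 .
\end{equation}
In the variables $(x,u)=(x,\sqrt Ly)$, the recursion \eqref{eq:lmc} is the Euler scheme for $V$ with stepsize $h_k$ in $x$ and $Lh_k$ in $u$.

\begin{lemma}[Short Steps]\label{lem:short}
There is a universal $\kappa_0$ such that for $\kappa\ge\kappa_0$ some $f\in\mathcal C_\theta$ has the following property. If $\nu_0=\pi$ and all $h_k\le2/M$, then
\[
\W(\nu_K,\pi)\ge c\,\theta\kappa\sqrt d\ \E\sum_kh_k^2w_k(1).
\]
\end{lemma}

\begin{proof}
We first work in dimension two with deterministic steps. Let $\rho>0$ be a small universal constant; the constants $C$ in this proof do not depend on it. Put $\kappa_0=1/\rho$, $\vartheta=\rho\theta$, $L=\rho\kappa$, $\varepsilon=1/L$, $D=\operatorname{diag}(\varepsilon,1)$ and $\tau_k=Lh_k\le4\rho$. For $z=(x,u)$, the algorithm reads
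\[
z_{k+1}=z_k-\tau_kD\nabla V(z_k)+\sqrt{2\tau_kD}\,\xi_k .
\]
Write $\Delta_D=\operatorname{tr}(D\nabla^2)$ and $\mathcal G=\Delta_D-(D\nabla V)\cdot\nabla$.

\paragraph{Step 1: A Potential with a Prescribed Eigenfunction.}
Fix a smooth function $\chi\le0$, not identically zero, with compact support in $(-1,1)^2$. Let
\[
V(z)=\tfrac12\|z\|^2+\vartheta G(z),\qquad\phi(z)=x+\varepsilon\vartheta\chi(z).
\]
Direct substitution shows that $\mathcal G\phi=-\varepsilon\phi$ provided that
\[
(1+\varepsilon\vartheta\,\partial_x\chi)\,\partial_xG+\vartheta\,\partial_u\chi\,\partial_uG=\Delta_D\chi-(Dz)\cdot\nabla\chi+\varepsilon\chi .
\]
For $(\varepsilon,\vartheta)$ in a fixed compact set $[0,1]\times[0,\rho_0]$, the coefficient of $\partial_xG$ is at least $1/2$. We solve this transport equation along characteristics, with $x$ as time and $G=0$ for $x\le-1$. The solution is smooth jointly in $(z,\varepsilon,\vartheta)$. It vanishes for $|u|\ge1$ and does not depend on $x$ for $x\ge1$. By compactness, $G$, $\nabla G$ and $\nabla^2G$ are bounded by a universal constant. For small $\rho$, \eqref{eq:member} then gives $f\in\mathcal C_\theta$.

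\paragraph{Step 2: The Iterates Are Nearly Gaussian.}
Let $Z\sim\mathcal N(0,I_2)$. The density of $z_0$ with respect to the law of $Z$ is $1+\mathcal O(\vartheta)$. So we can couple $z_0$ with a standard Gaussian $\hat z_0$ such that $\E\|z_0-\hat z_0\|\le C\vartheta$. Let $\hat z_k$ follow the recursion with $G=0$ and the same noise. Since $\nabla G$ is bounded, induction gives $|z_{k,i}-\hat z_{k,i}|\le|z_{0,i}-\hat z_{0,i}|+C\vartheta$ for $i=1,2$.

The coordinates of $\hat z_k$ are independent centered Gaussians. Their variances stay in $[1,1+4\rho]$, because the excess variance $s$ is mapped to $(1-t)^2s+t^2$ with $t\le4\rho$. Consequently, $\E\|z_k\|^3\le C$, and $|\E g(z_k)-\E g(Z)|\le C\rho$ for every $1$-Lipschitz $g$.

\paragraph{Step 3: The Local Errors Have a Common Sign.}
For fixed $b\in\R^2$, the $j$-th derivative of $t\mapsto\E\chi(z+tb+\sqrt{2tD}\,\xi)$ is obtained by replacing $\chi$ with $(b\cdot\nabla+\Delta_D)^j\chi$. Take $b=-D\nabla V(z)=-Dz+\mathcal O(\vartheta)$. Taylor's formula gives
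\[
\E[\chi(z_{k+1})|z_k=z]=\chi(z)+\tau_k\mathcal G\chi(z)+\frac{\tau_k^2}2\left(\Gamma(z)+\mathcal O\big(\rho(1+\|z\|)^3\big)\right),
\]
where
\[
\Gamma(z)=(Dz)^\top\nabla^2\chi\,(Dz)-2(Dz)\cdot\nabla\Delta_D\chi+\Delta_D^2\chi
\]
is $C$-Lipschitz. Under Gaussian integration by parts the fourth derivatives cancel, and
\[
\E\Gamma(Z)=\sum_iD_{ii}^2\,\E\partial_{ii}\chi(Z)=\sum_iD_{ii}^2\,\E[(Z_i^2-1)\chi(Z)]\ge\E[(Z_2^2-1)\chi(Z)]=:c_0>0 .
\]
Here we used that $\chi\le0$ is supported where $Z_i^2<1$. For small $\rho$, Step 2 shows that the expected second-order term is at least $c_0\tau_k^2/4$. The function $x$ has no such term. Hence
\[
\E\phi(z_{k+1})\ge(1-h_k)\E\phi(z_k)+\tfrac{c_0}4\vartheta Lh_k^2 .
\]
Since $\pi(\mathcal G\phi)=0$, we have $\E\phi(z_0)=\pi(\phi)=0$. Thus $\E\phi(z_K)\ge\frac{c_0}4\vartheta L\sum_kh_k^2w_k(1)$, and we may average this inequality over random steps.

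Finally, take the product of $n$ copies of this target. In the variables $(x,y)$, the function $\phi$ is $2$-Lipschitz, so its sum over the copies is $2\sqrt n$-Lipschitz. Therefore $\W(\nu_K,\pi)\ge\frac12\sqrt n\,\E\phi(z_K)$.
\end{proof}

Long steps can carry the iterates far from equilibrium, so Step 2 is no longer available. We use instead an inequality that holds at every state and for every stepsize. Put $b(h)=1-(1-h)_+^2$. This function is concave, and $\min\{h,1\}\le b(h)\le2\min\{h,1\}$. Define
\[
\bar w_k=\prod_{j=k+1}^{K-1}(1-b(h_j)),\qquad F(L)=\bar w_{-1}+\sum_k\bar w_k\min\{Lh_k^2,1/L\}.
\]

\begin{lemma}[Arbitrary Steps]\label{lem:long}
If $\delta\le1$ and the stepsizes are $(\theta,\delta)$-accurate, then $\theta\,\E F(L)\le C(\delta+1/d)$ for every $L\in[1,\kappa/4]$.
\end{lemma}

\begin{proof}
For $x,u\in\R^n$, put $r=\|x\|^2/n$ and $s=\|u\|^2/n$. Let $\vartheta=\theta/300$ and
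\[
\Phi(t)=\frac{t-1}{t+1},\qquad g=\Phi+\Phi^2,\qquad V(x,u)=\frac n2\big(r+s-\vartheta g(r)g(s)\big).
\]

\paragraph{Step 1: Properties of the Potential.}
With $T=1/(1+t)$, we have $g'=6T^2-8T^3$ and $g''=12T^3(2T-1)$. So $|g|$, $|g'|$ and $t|g''|$ are at most $2$ on $[0,\infty)$, and $\sqrt t\,|g'|\le1$. The diagonal blocks of $\nabla^2V-I$ then have norm at most $12\vartheta$, and the off-diagonal blocks have norm at most $2\vartheta$. By \eqref{eq:member}, $f\in\mathcal C_\theta$.

We have $\nabla_xV=\omega x$, where $\omega=1-\vartheta g'(r)g(s)$. Put $p=\Phi(r)$, $q=\Phi(s)$ and $\zeta=r(1-\omega)$. Since $rg'(r)=\frac12(1-p^2)(1+2p)$ and $|(1-p^2)(1+2p)-1|\le3|p|$,
\begin{equation}\label{eq:zeta}
\left|\zeta-\tfrac\vartheta2(q+q^2)\right|\le3\vartheta|pq|,\qquad|\zeta|\le4\vartheta|q|,\qquad|1-\omega|\le4\vartheta .
\end{equation}

Integration by parts against the vector fields $x$ and $px$ gives
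\[
\pi(r-1-\zeta)=0,\qquad\pi\big(p(r-1-\zeta)\big)=\tfrac2n\pi\big(r\Phi'(r)\big)\le\tfrac1n .
\]
Under $\pi$, the variables $r$ and $s$ have the same law. As $p(r-1)\ge p^2$, the second relation and \eqref{eq:zeta} give $\pi(p^2)\le2/n$. As $2\Phi(t)\le t-1$, the first relation then gives $\pi(r)-1\le\frac\vartheta4(\pi(r)-1)+7\vartheta/n$. Hence
\begin{equation}\label{eq:pir}
\pi(r)=\pi(s)\le1+1/n .
\end{equation}

\paragraph{Step 2: A One-Step Inequality.}
Let $r_+$ be the value of $r$ after a step of size $h>0$ from $(x,u)$, and write $b=b(h)$. We claim that
\begin{equation}\label{eq:onestep}
\E\Phi(r_+)\ge(1-b)p+\frac\vartheta4bq+\frac{b^2}{64}-\frac{8b}n .
\end{equation}
The mean of $r_+$ is $\bar r=(1-h\omega)^2r+2h$, and its variance is at most $8h\bar r/n$. Expanding $1/(1+r_+)$ around $\bar r$ with exact remainder gives
\[
\Phi(\bar r)-\E\Phi(r_+)=\E\frac{2(r_+-\bar r)^2}{(1+\bar r)^2(1+r_+)}\le\frac{16h\bar r}{n(1+\bar r)^2}\le\frac{\min\{4h,8\}}n\le\frac{8b}n .
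\]
If $h\ge1$, then $b=1$ and $\Phi(\bar r)\ge1/3$, so \eqref{eq:onestep} holds. If $h<1$, then $b=2h-h^2$ and
\[
\bar r=(1-b)r+b(1+\zeta)+h^2(1-\omega\zeta)\ge(1-b)r+bt,\qquad t:=1+\zeta+b/8 .
\]
The function $\Phi$ is increasing, and it satisfies the identity
\[
\Phi((1-b)r+bt)=(1-b)p+b\Phi(t)+\frac{b(1-b)}2(p-\Phi(t))^2\,\frac{(1+r)(1+t)}{1+(1-b)r+bt},
\]
in which the last fraction is at least one. Thus $\Phi(\bar r)\ge(1-b)p+bY$, where $Y=\Phi(t)+\frac{1-b}2(p-\Phi(t))^2$. We now use
\[
\Phi(t)\ge\tfrac12(t-1)-\tfrac12(t-1)^2,\quad(p-\Phi(t))^2\ge\tfrac12p^2-(t-1)^2,\quad(t-1)^2\le2\zeta^2+\tfrac b{32}.
\]
Together with $p^2\le1$, these give
\[
Y\ge\frac\zeta2-2\zeta^2+\frac b{32}+\frac{1-b}4p^2\ge\frac\zeta2-2\zeta^2+\frac{p^2}{64}+\frac b{64}.
\]
By \eqref{eq:zeta} and $\frac32\vartheta|pq|\le p^2/64+36\vartheta^2q^2$, we conclude that
\[
Y\ge\frac\vartheta4q+\Big(\frac\vartheta4-68\vartheta^2\Big)q^2+\frac b{64}\ge\frac\vartheta4q+\frac b{64}.
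\]
This proves \eqref{eq:onestep}. By symmetry, it also holds with $r$ and $s$ exchanged and $h$ replaced by $Lh$.

\paragraph{Step 3: Accumulation in the Soft Coordinates.}
Start from a point with $r_0=s_0=2$, whose extra coordinate is zero if $d$ is odd. The target is centered, so \eqref{eq:pir} gives $\W^2(\nu_0,\pi)\le8n+1\le4d/m$, and this start is admissible. Conditionally on the stepsizes, put
\[
P_k=\E\Phi(r_k)+16/n,\qquad Q_k=\E\Phi(s_k)+16/n,\qquad b_k=b(h_k),\qquad b_k'=b(Lh_k).
\]
The shift by $16/n$ absorbs the last term of \eqref{eq:onestep}, and we get
\[
P_{k+1}\ge(1-b_k)P_k+\tfrac\vartheta4b_kQ_k,\qquad Q_{k+1}\ge(1-b_k')Q_k+\tfrac\vartheta4b_k'P_k+\tfrac1{64}(b_k')^2 .
\]
Since $P_0,Q_0\ge1/3$, both sequences are nonnegative. By concavity, $b_k'\le Lb_k$. Hence $\Psi_k=P_k+\frac\vartheta{4L}Q_k$ satisfies
\[
\Psi_{k+1}\ge(1-b_k)\Psi_k+\frac{\vartheta\,(b_k')^2}{256L},\qquad\text{and so}\qquad\Psi_K\ge\frac\vartheta{256}F(L).
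\]
The squared norm in the original variables is $n(r+s/L)$. We use $t-1\ge2\Phi(t)$ and \eqref{eq:pir}, and average over the stepsizes, to obtain
\[
\E[r_K+s_K/L]-\pi(r+s/L)\ge\frac\vartheta{128}\E F(L)-\frac{66}n .
\]
On the other hand, the square roots of the second moments of two laws differ by at most their $\W$ distance. Here that distance is at most $\delta\sqrt{6n}$, and $\pi(r+s/L)\le4$. The left side is therefore at most $4\sqrt6\,\delta+6\delta^2\le16\delta$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In all cases, Theorem~\ref{thm:gauss} with $\lambda=m$ gives $K\ge c/\delta$.

(i) Take $f=m\|x\|^2/2$, and let $\nu_0$ be $\pi$ translated by a vector of length $\sqrt{d/m}$. Comparing means gives
\begin{equation}\label{eq:mean}
\E w_{-1}(m)\le\delta .
\end{equation}
Thus $(1-2/\kappa)^K\le\delta$, and $K\ge\frac\kappa4\log(1/\delta)$. It remains to show $K\ge c\theta\kappa/\delta$, and for this we may assume $\kappa\ge\kappa_0$. By Cauchy--Schwarz and \eqref{eq:tel},
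\[
\sum_kh_k^2w_k(1)\ge(1-w_{-1}(1))^2/K .
\]
Since $0\le w_{-1}(1)\le w_{-1}(m)$, \eqref{eq:mean} shows that the right side has expectation at least $1/(4K)$. Lemma~\ref{lem:short} now gives $\delta\ge c\theta\kappa/K$.

(ii) Let $J=\lfloor\log_2(\kappa/4)\rfloor$. Telescoping gives $1=\bar w_{-1}+\sum_k\bar w_kb(h_k)$. If $h_k\ge2^{-J}$, let $j\in\{0,\dots,J\}$ be the least index with $2^jh_k\ge1$. Then $b(h_k)\le4\cdot2^{-j}=4\min\{2^jh_k^2,2^{-j}\}$. For the steps with $h_k<2^{-J}$, we use $b(h_k)\le2h_k$ and Cauchy--Schwarz. The result is
\[
1\le4\sum_{j=0}^JF(2^j)+2\sqrt{2^{-J}KF(2^J)} .
\]
Take expectations and apply Lemma~\ref{lem:long}. Since $1/d\le\delta$,
\[
1\le\frac{C\delta\log\kappa}\theta+C\sqrt{\frac{K\delta}{\theta\kappa}} .
\]
The first term is at most $1/2$ by hypothesis, so $K\ge c\theta\kappa/\delta$.

In this range, the logarithmic term of \eqref{eq:lower} is dominated by the other term. If $\delta\ge\kappa^{-2}$, then $\kappa\log(1/\delta)\le2\kappa\log\kappa\le C\theta\kappa/\delta$. If $\delta<\kappa^{-2}$, then $\kappa\log(1/\delta)\le\delta^{-1/2}\log(1/\delta)\le1/\delta$.

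(iii) Put $t=Mh$, and use the example of Theorem~\ref{thm:gauss} with $\lambda=M$. By \eqref{eq:excess} below, the relative excess of the second moment is $(1-t)^{2K}+t^2\sum_{j<K}(1-t)^{2j}$. This is at least $t/2$ if $t\le1$, and at least $1$ otherwise. Since $\sqrt{1+s}-1\ge\min\{s,1\}/3$, accuracy forces $t\le1$ and $t\le6\delta\sqrt\kappa$. Thus $mh\le6\delta/\sqrt\kappa$.

Now \eqref{eq:mean} applies and gives $K\ge\log(1/\delta)/(2mh)$. It also gives $\sum_kh^2w_k(1)=h(1-w_{-1}(1))\ge h/2$. For $\kappa\ge\kappa_0$, Lemma~\ref{lem:short} then yields $\theta\kappa\,mh\le C\delta$. For $\kappa<\kappa_0$, the same inequality follows from $mh\le6\delta/\sqrt\kappa$. So $(\sqrt\kappa+\theta\kappa)\,mh\le C\delta$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}

\begin{proof}
By rescaling, we may take $\lambda=1$. Condition on the stepsizes and frictions, and consider one coordinate of \eqref{eq:klmc}. Write $\varphi_i=\varphi_i(h_k)$. The pair $(x_k,v_k)$ is multiplied by $T_k$ and receives noise of covariance $C_k$, where
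\[
T_k=\begin{pmatrix}1-\varphi_2&\varphi_1\\-\varphi_1&\varphi_0\end{pmatrix},\qquad
C_k=\begin{pmatrix}2\varphi_2-\varphi_1^2&\varphi_1(1-\varphi_0)\\\varphi_1(1-\varphi_0)&1-\varphi_0^2\end{pmatrix}.
\]
The formula for $C_k$ follows by integration, using $\gamma\varphi_1=1-\varphi_0$. Let $\mathbf e=(1,0)^\top$ and $u_k=(I-T_k)\mathbf e=(\varphi_2,\varphi_1)^\top$. Multiplying out gives $T_kT_k^\top+C_k=I+u_ku_k^\top$. The covariance $\Sigma_k$ of the pair therefore satisfies
\[
\Sigma_{k+1}-I=T_k(\Sigma_k-I)T_k^\top+u_ku_k^\top,\qquad\Sigma_0-I=\mathbf e\mathbf e^\top .
\]
The same recursion holds for \eqref{eq:lmc}, with the scalars $T_k=1-h_k$, $u_k=h_k$ and $\mathbf e=1$.

Put $y_k=\mathbf e^\top T_{K-1}\cdots T_k\mathbf e$ and $y_K=1$. Then $\mathbf e^\top T_{K-1}\cdots T_{k+1}u_k=y_{k+1}-y_k$. Hence
\begin{equation}\label{eq:excess}
\frac1d\E\|x_K\|^2-1=y_0^2+\sum_{k=0}^{K-1}(y_{k+1}-y_k)^2\ge\frac1{K+1},
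\end{equation}
because the $K+1$ numbers being squared sum to one. After averaging over the regimes, we obtain
\[
\W(\nu_K,\pi)\ge\|x_K\|_2-\sqrt d\ge\sqrt d\left(\sqrt{1+\tfrac1{K+1}}-1\right)\ge\frac{\sqrt d}{2K+3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frs}}

\begin{proof}
By convexity of $\W^2(\cdot,\pi)$, we may fix the frictions. Put $\gamma(t)=\gamma_{\lfloor t/\eta\rfloor}$ and
\[
\tau(t)=\int_t^\infty\exp\Big(-\int_t^s\gamma\Big)ds .
\]
Then $\tau'=\gamma\tau-1$ and $1/\gamma_{\max}\le\tau\le1/\sqrt{m+M}$. Let $(X,V)$ solve
\[
dX=V\,dt,\qquad dV=-\gamma(t)V\,dt-\nabla f(X)\,dt+\sqrt{2\gamma(t)}\,dB_t,
\]
started from $\pi\otimes\mathcal N(0,I_d)$. This law is preserved for every friction. Let $(\hat X,\hat V)$ solve the same equations with the gradient frozen at $\hat X(\eta\lfloor t/\eta\rfloor)$. At the grid points, this process is \eqref{eq:klmc}. We take $\hat V(0)=V(0)$ and couple the initial positions optimally, independently of $V(0)$.

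Put $q=\tau(\hat V-V)$, $p=\hat X-X+q$ and $E(t)=\nabla f(\hat X(t))-\nabla f(\hat X(\eta\lfloor t/\eta\rfloor))$. With an averaged Hessian $mI\preceq H\preceq MI$,
\[
p'=-\tau H(p-q)+\tau E,\qquad q'=-q/\tau-\tau H(p-q)+\tau E .
\]
Therefore $Z=(p,q)$ satisfies
\[
\tfrac12(\|Z\|^2)'=-\tau\|p\|_H^2+\tau\|q\|_H^2-\|q\|^2/\tau+\tau E\cdot(p+q)\le-m\tau\|Z\|^2+\sqrt2\,\tau\|E\|\,\|Z\| .
\]
For $z(t)=\|Z(t)\|_2$, this gives $z'\le-m\tau z+\sqrt2\,\tau\|E\|_2$ almost everywhere. Also,
\[
\|E(t)\|_2\le M\eta\Big(\sqrt d+\gamma_{\max}\sup_{(t-\eta)_+\le s\le t}z(s)\Big).
\]

Let $\lambda=m/(2\gamma_{\max})$, $b=2\sqrt2\,\kappa\eta\sqrt d$ and $\bar z(t)=e^{-\lambda t}\W(\nu_0,\pi)+b$. Then $z(0)<\bar z(0)$ and $\lambda\eta\le1/16$. As long as $z\le\bar z$, the condition on $\eta$ gives $\sqrt2\,\|E\|_2\le\frac m2(b+\bar z)$. Since $\lambda\le m\tau/2$, we also have $\bar z'\ge-m\tau\bar z+\frac{m\tau}2(b+\bar z)$. Thus $(z-\bar z)'\le-m\tau(z-\bar z)$, and $z$ never reaches $\bar z$. The theorem follows from $\|\hat X-X\|\le\sqrt2\,\|Z\|$ at time $K\eta$.
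\end{proof}

\end{document}
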